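# Active Testing of Low-Degree Polynomials Over the Boolean Hypercube: The Trade-off Between Samples and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active tester receives $s$ random unlabelled points and may ask for labels only among them. As $s$ grows, the model moves from passive testing to standard testing. We determine how the query complexity changes along the way for polynomials of fixed degree $d\ge2$ on $\mathbb F_2^n$. Let $s=2^{(1-\beta)n}$ and $\beta_d=(d+2)/2^{d+1}$. If $\beta>\beta_d$ and $2^{-j-1}<\beta<2^{-j}$, then the query complexity is $\Theta(n^{d-1-j})$. If $\beta<\beta_d$, then it is $O(1)$. The lower bounds rest on two results about Reed–Muller codes. The first is that a set $S$ on which all polynomials of degree at most $d$ sum to zero has at most $\beta_d|S|$ affinely independent points. This is sharp, and it contains the Brace–Daykin theorem. The second is an asymptotic formula for the logarithm of the number of such sets of polynomial size.

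**Keywords:** active property testing, low-degree polynomials, Reed–Muller codes, boolean hypercube

## 1 Introduction

A standard property tester evaluates an unknown function at carefully correlated points. A passive tester has to make do with random points. The *active* model of Balcan, Blais, Blum, and Yang [4] lies between the two: unlabelled random points are cheap, and the tester pays for the ones it wants labelled. The basic question in this model is how many labels a given amount of unlabelled data can save.

Mehrabian [14] and Alon, Hod, and Weinstein [2] studied this question for linear functions on $\mathbb F_2^n$. Passive testing needs $\Theta(n)$ labels, and a sample of polynomial size reduces this to $\Theta(n/\log n)$. Both papers obtain these bounds by finding the size of the shortest linear dependency in a random sample. A sample of size $2^{\alpha n}$, for any $\alpha>0$, already contains dependencies of bounded size. For polynomials of degree at most $d$, standard testing takes $O(1)$ queries [3, 5] and passive testing takes $\Theta(n^d)$ [2]. The active case was left open in [2].

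We study the range between these two extremes, and show that for $d\ge2$ the trade-off is a staircase. Throughout, let
$$\beta_d:=\frac{d+2}{2^{d+1}} .$$

**Theorem 1.** *Fix $d\ge2$ and $0<\varepsilon<1/2$. Consider active testing of polynomials of degree at most $d$ on $\mathbb F_2^n$, under the uniform distribution, with error parameter $\varepsilon$ and $s$ sample points.*

*(a) Let $s=\lceil 2^{(1-\beta)n}\rceil$, where $\beta>\beta_d$ is fixed and $2^{-j-1}<\beta<2^{-j}$ for an integer $j\ge0$. Then the query complexity is $\Theta(n^{d-1-j})$.*

*(b) There is a constant $K$ such that the query complexity is $O(1)$ for $s\ge K2^{(1-\beta_d)n}$. For $s=o(2^{(1-\beta_d)n})$ it tends to infinity.*

The testers are non-adaptive and have one-sided error. The lower bounds allow adaptivity and two-sided error. The following table gives examples, with $s=2^{\alpha n}$.

| $d$ | Successive query complexities | Values of $\alpha$ at which they change |
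|---|---|---|
| 2 | $n,\ 1$ | $1/2$ |
| 3 | $n^2,\ n,\ 1$ | $1/2,\ 11/16$ |
| 4 | $n^3,\ n^2,\ n,\ 1$ | $1/2,\ 3/4,\ 13/16$ |
| 6 | $n^5,\ n^4,\ n^3,\ n^2,\ 1$ | $1/2,\ 3/4,\ 7/8,\ 15/16$ |

Call a set $S\subseteq\mathbb F_2^n$ *$d$-null* if every polynomial of degree at most $d$ sums to zero on $S$. These sets take the place of the linear dependencies in [2, 14]. They are the supports of the codewords of the Reed–Muller code of order $n-d-1$. We prove the lower bounds by counting them.

**Theorem 2.** *Fix $d\ge2$ and $1\le k\le d$. If $q=\omega(n^{k-1})$ and $q=o(n^k)$, then the number of $d$-null subsets of $\mathbb F_2^n$ with at most $q$ points is*
$$2^{(\max\{2^{k-d},\,\beta_d\}+o(1))\,qn}.$$

The constant $\beta_d$ comes from an extremal theorem. Let $\operatorname{rk}(S)$ be the largest number of affinely independent points in $S$.

**Theorem 3.** *If $d\ge2$ and $S$ is $d$-null, then $\operatorname{rk}(S)\le\beta_d|S|$.*

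Equality holds for a union of $(d+1)$-dimensional flats in general position.

Theorem 3 contains the following theorem of Brace and Daykin [7]: if a family $\mathcal F$ of sets has union $[m]$, but no $d$ of its members cover $[m]$, then $|\mathcal F|\le\beta_d2^m$. To see this, close $\mathcal F$ under taking subsets, and embed $\mathbb F_2^m$ using the monomials indexed by $\mathcal F$. The image is $d$-null and has rank $|\mathcal F|$.

For $d=2$, Theorem 3 is the familiar bound on the dimension of a self-orthogonal code. Huang, Ofek, and Reichstein [9] use this connection to count $2$-null sets. For general $d$, Kasami and Tokura [10] classified the $d$-null sets with fewer than $2^{d+2}$ points. Ward [16] and Liu [12] studied the analogous dimension problem for divisible codes, which satisfy a stronger hypothesis. To our knowledge, the general bounds on Reed–Muller weight distributions (see the survey [1]) do not give the leading constant in Theorem 2.

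Section 2 defines the model, and Section 3 recalls the standard test. Section 4 gives the testers and reduces the lower bounds to a counting lemma. We prove Theorem 3 in Section 5, and the counting lemma and Theorem 2 in Section 6. Section 7 lists open problems.

## 2 The Model

Let $N=2^n$, and let $\mathcal P_d$ be the set of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Let $\operatorname{dist}(f,\mathcal P_d)$ be the least fraction of points on which $f$ differs from a member of $\mathcal P_d$.

**Definition 1 (Active Property Testing [4]).** *An active tester with sample complexity $s$ and query complexity $q$ receives $s$ independent uniform points of $\mathbb F_2^n$ and evaluates $f$ on at most $q$ of them, possibly adaptively. It must satisfy the following.*

- *If $f\in\mathcal P_d$, it accepts with probability at least $2/3$.*
- *If $\operatorname{dist}(f,\mathcal P_d)>\varepsilon$, it rejects with probability at least $2/3$.*

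The query complexity for a given $s$ is the least $q$ for which such a tester exists. Running time is not restricted. Implicit constants may depend on the fixed parameters. An *$i$-flat* is an affine subspace of dimension $i$. Logarithms and entropies are in base 2.

Let $S$ be a finite set and $L$ a field of characteristic 2. We multiply vectors of $L^S$ coordinatewise. For subspaces $X$ and $Y$, let $XY$ be the span of all products $xy$ with $x\in X$ and $y\in Y$. Powers $X^i$ are defined accordingly, with $X^0=\operatorname{span}\{1\}$. For $W\subseteq\mathbb F_2^S$, let $W_L$ be its span over $L$.

**Definition 2 (Null subspace).** *Write $\sigma(v)=\sum_{x\in S}v(x)$. A subspace of $L^S$ is* null *if $\sigma$ vanishes on it.*

*Remark 1.* We use three standard facts.

- If $X^2$ is null, then $X$ is self-orthogonal, so $\dim X\le|S|/2$.
- Over $\mathbb F_2$ we have $X^i\subseteq X^{i+1}$ for $i\ge1$, because $x^2=x$.
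- A nonempty $i$-null set has at least $2^{i+1}$ points. This is the minimum distance of the Reed–Muller code.

## 3 Standard Testing

Every $(d+1)$-flat is $d$-null, and the standard tester checks that $f$ sums to zero on a random one. This test originates in the work of Blum, Luby, and Rubinfeld [6] and of Alon et al. [3]. We use the following analysis.

**Theorem 4 (Bhattacharyya et al. [5]).** *There is an absolute constant $\varepsilon_1>0$ such that, for every $f$ and a uniformly random $(d+1)$-flat $F$,*
$$\mathbb P\Big[\sum_{x\in F}f(x)\ne0\Big]\ge\min\{2^d\operatorname{dist}(f,\mathcal P_d),\ \varepsilon_1\}.$$

We write $\rho=\min\{2^d\varepsilon,\varepsilon_1\}$.

## 4 Active Testing

In this section we prove Theorem 1, beginning with the upper bounds. Each tester splits its sample into a constant number of batches, each of size $s'=\Theta(s)$, and runs one round on each batch. It accepts if no round rejects. So it suffices to establish two things:

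(i) A round never rejects a member of $\mathcal P_d$.

(ii) If $\operatorname{dist}(f,\mathcal P_d)>\varepsilon$, a round rejects with probability at least a positive constant depending only on $d$ and $\varepsilon$.

Let $\Sigma$ be the set of points in a batch. Its distribution is invariant under all permutations of $\mathbb F_2^n$. In both cases below $s'\to\infty$ and $s'=o(N)$, so $|\Sigma|\ge s'/2$ with probability $1-o(1)$. Hence $\Sigma$ can be coupled to contain, with probability $1-o(1)$, a random set that includes each point independently with probability $p=s'/(4N)$.

For the upper bound in (b), take $s=\lceil KN^{1-\beta_d}\rceil$. If $\Sigma$ contains a $(d+1)$-flat, the round picks one uniformly at random and rejects if $f$ has nonzero sum on it. Item (i) is clear. By affine invariance the chosen flat is uniformly distributed, so for (ii) it suffices to show that a flat exists with probability at least $1/2$.

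Let $X$ be the number of $(d+1)$-flats in the binomial random set. Then $\mathbf E[X]=\Theta(N^{d+2}p^{2^{d+1}})$. There are $O(N^{2(d+2)-(i+1)})$ pairs of flats meeting in an $i$-flat, so
$$\frac{\mathbf{Var}[X]}{\mathbf E[X]^2}=O\Big(\sum_{i=0}^{d+1}N^{-(i+1)}p^{-2^i}\Big).$$
We have $(i+1)/2^i\ge\beta_d$ for all $i\le d+1$. So this ratio is below $1/4$ when $K$ is large, and Chebyshev's inequality finishes the proof.

For the upper bound in (a), we differentiate $f$ in $j$ directions and test the derivative using short dependencies. Note that $2^{-j}>\beta_d\ge2^{1-d}$, so $j\le d-2$. Fix $0<\lambda<1-2^j\beta$, and put
$$e=d-j,\qquad u=\lfloor2^{\lambda n}\rfloor,\qquad m=\lceil3n^{e-1}/\lambda\rceil .$$

**Algorithm 1** One round of the active tester

1. Choose a uniformly random $j$-dimensional subspace $V$, and let $G=\mathbb F_2^n/V$. For a coset $x\in G$, write $g(x)=\sum_{y\in x}f(y)$.
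2. If $\Sigma$ contains fewer than $u+1$ entire cosets of $V$, end the round. Otherwise choose a uniformly random sequence $x_0,\dots,x_u$ of distinct cosets contained in $\Sigma$. Let $B=\{x_1,\dots,x_u\}$.
3. For $x\in G$, let $D(x)$ be the first subset of $B$, in a fixed order, that has size at most $2m$ and satisfies $P(x)=\sum_{y\in D(x)}P(y)$ for all polynomials $P$ of degree at most $e$ on $G$. If $D(x)$ exists, write $\tilde g(x)=\sum_{y\in D(x)}g(y)$.
4. Choose a uniformly random $(e+1)$-flat $F\subseteq G$. If $D$ is undefined somewhere on $F\cup\{x_0\}$, end the round.
5. Reject if $\tilde g(x_0)\ne g(x_0)$ or $\sum_{x\in F}\tilde g(x)\ne0$.

Only line 5 makes queries, and it makes $O(m)=O(n^{d-1-j})$ of them. If $f\in\mathcal P_d$, then $g$ has degree at most $e$, which gives (i).

We turn to (ii). The number of entire cosets in the binomial random set is binomially distributed with mean $\Omega(N^{1-2^j\beta})$. So the round passes line 2 with probability $1-o(1)$, and this probability does not depend on $V$. Condition on this event. Then $V$ is uniform, and given $V$, the sequence $x_0,\dots,x_u$ is a uniform sequence of distinct points of $G$.

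Let $u_0=\lfloor\sqrt u\rfloor$. For large $n$ we have $\binom{u_0}{m}>2^{(n+1)^e}$. So among any $u_0$ points of $G$, two different $m$-subsets give the same sum for every monomial of degree at most $e$. Their symmetric difference is a nonempty $e$-null set of size at most $2m$. Consequently, fewer than $u_0$ of the points $x_0,\dots,x_u$ lie in no such subset of $\{x_0,\dots,x_u\}$. By symmetry, $D(x_0)$ exists with probability $1-o(1)$.

Given $V$ and $B$, the point $x_0$ is within total variation distance $o(1)$ of uniform on $G$. If $F$ is listed in random order, each of its points is exactly uniform. Therefore the round passes line 4 with probability $1-o(1)$. The preimage of $F$ in $\mathbb F_2^n$ is a uniform $(d+1)$-flat, so Theorem 4 and the union bound give
$$\rho\le\mathbb P\Big[\sum_{x\in F}g(x)\neq0\Big]\le\mathbb P\Big[\sum_{x\in F}\tilde g(x)\ne0\Big]+2^{e+1}\,\mathbb P\big[\tilde g(x_0)\ne g(x_0)\big]+o(1).$$
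Thus the round rejects with probability at least $\rho/(2^{d+1}+1)-o(1)$. This proves the upper bounds.

For the lower bounds we need the following lemma, which is proved in Section 6.

**Lemma 1.** *Fix $d\ge2$, and let $M(n,q)$ be the number of $d$-null subsets of $\mathbb F_2^n$ of size $q$.*

*(a) For all $n$ and $q$ we have $M(n,q)\le2^{\beta_dq(n+q)}$.*

*(b) Let $1\le k\le d-1$, $\gamma=\max\{2^{k-d},\beta_d\}$ and $0<\delta<1$. There is $c>0$ such that $M(n,q)\le2^{(\gamma+\delta)qn}$ for all large $n$ and all $q\le cn^k$.*

Let us see why this completes the proof of Theorem 1. Suppose that the sample contains no nonempty $d$-null set of size at most $q$. Then the evaluations at any $q$ or fewer distinct sample points are linearly independent functionals on $\mathcal P_d$. So for a uniformly random $f\in\mathcal P_d$, a tester with $q$ queries receives a fresh uniform bit at every new query, even if it is adaptive. The same holds for a uniformly random function, which is $\varepsilon$-far from $\mathcal P_d$ with probability $1-o(1)$. Hence no tester with $q$ queries exists if the supposition holds with probability $1-o(1)$.

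The supposition fails with probability at most $\sum_{i=1}^qM(n,i)(s/N)^i$. For Theorem 1(b), this sum is $o(1)$ for every fixed $q$, by Lemma 1(a). For Theorem 1(a), take $k=d-1-j$, so that $\gamma<\beta$, and let $\delta=(\beta-\gamma)/2$. For $q=\lfloor cn^k\rfloor$, Lemma 1(b) bounds the sum by $\sum_{i\ge1}(2\cdot2^{-\delta n})^i=o(1)$. □

## 5 The Rank of a Null Set

In this section we prove Theorem 3. We multiply the space of affine functions on $S$ by powers of a generic affine function, and show that the dimension nearly doubles whenever the number of powers doubles. We need three lemmas. The first brings us back from a field of rational functions to $\mathbb F_2$.

**Lemma 2.** *Let $L=\mathbb F_2(t_1,\dots,t_r)$. To every subspace $Y\subseteq L^S$ one can assign a subspace $\overline Y\subseteq\mathbb F_2^S$ of the same dimension, so that the following hold.*

*(a) If $W\subseteq\mathbb F_2^S$ is a subspace and $Y\subseteq W_L$, then $\overline Y\subseteq W$.*

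*(b) If $g\in\mathbb F_2^S$ and $gY_1\cdots Y_m$ is null, then $g\overline Y_1\cdots\overline Y_m$ is null.*

*Proof.* We remove one variable at a time, passing from $K(t)$ to $K$. Let $\mathcal O\subseteq K(t)$ be the ring of functions with no pole at $0$. This is a principal ideal domain, and $\mathcal O^S/(Y\cap\mathcal O^S)$ is torsion-free. So $Y\cap\mathcal O^S$ is a direct summand of $\mathcal O^S$ of rank $\dim Y$. Its image under $t\mapsto0$ therefore has dimension $\dim Y$. The conditions in (a) and (b) are polynomial identities with coefficients in $\mathbb F_2$, and they survive this substitution. □

The second lemma uses a differentiation argument in the spirit of Flanders' classical work on spaces of matrices of bounded rank.

**Lemma 3.** *Let $m\ge3$, let $g\in\mathbb F_2^S$, and let $Y\subseteq\mathbb F_2^S$ be a subspace. Suppose that the pairing $(a,b)\mapsto\sigma(gab)$ on $Y^2\times Y^{m-2}$ has rank at most $R$. Then $Y$ has a subspace $Y'$ of codimension at most $R$ such that $g(Y')^m$ is null.*

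*Proof.* Let $y_1,\dots,y_r$ be a basis of $Y$. For $1\le i\le m-2$ put $a_i=\sum_lt_{il}y_l$, where the $t_{il}$ are indeterminates, and let $L$ be the field they generate. The bilinear form
$$(x,y)\mapsto\sigma\big(g\cdot(xa_1)\cdot(ya_2\cdots a_{m-2})\big)$$
on $Y_L$ has rank at most $R$. Let $X$ be its radical. We claim that
$$g\,X^{i+1}\,Y_L\,a_{i+1}\cdots a_{m-2}\ \text{ is null for }0\le i\le m-2. \tag{1}$$

For $i=0$ this is the definition of $X$. Assume (1) for some $i<m-2$, and let $x_0,\dots,x_{i+1}\in X$. Then
$$\sigma(g\,x_0\cdots x_{i+1}\,a_{i+1}\cdots a_{m-2})=0 .$$
Apply the derivation $\partial/\partial t_{i+1,l}$, which maps $Y_L$ to itself. Every term in which the derivative falls on one of the $x$'s vanishes by (1). What remains is $\sigma(g\,x_0\cdots x_{i+1}\,y_l\,a_{i+2}\cdots a_{m-2})=0$. As $l$ is arbitrary, this is (1) for $i+1$.

The case $i=m-2$ shows that $gX^m$ is null. Take $Y'=\overline X$. □

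The third lemma turns a rank bound for null sets into a dimension bound for spaces that need not separate points. Its error term will be needed in Section 6.

**Lemma 4.** *Let $|S|=q$ be even, and let $C\ge1$ be such that $\operatorname{rk}(T)\le C\beta_e|T|$ for every $e\ge2$ and every $e$-null set $T$ with at most $q$ points. Let $A,Z\subseteq\mathbb F_2^S$ be subspaces, where $A$ contains $1$ and separates the points of $S$. Let $j\ge1$, $d_0,\dots,d_{j-1}\ge2$ and $\kappa\ge0$.*

*Suppose that for every $0\le i<j$ and $g\in A^i$ there is a subspace $Z_g\subseteq Z$ of codimension at most $\kappa$ such that $gZ_g^{d_i}$ is null. Then*
$$\dim Z\le C\gamma q+(j+4)\sqrt{\kappa q},\qquad\text{where }\gamma=\max\Big\{2^{-j},\ \max_{0\le i<j}2^{-i}\beta_{d_i}\Big\}.$$

*Proof.* For a subspace $Y\subseteq Z$, each point of $S$ defines an evaluation functional in $Y^*$. A *class* of $Y$ is a maximal nonempty set of points defining the same nonzero functional. Passing to a subspace merges some classes and discards others. Let $\theta=\sqrt{\kappa q}$. Starting with $Y=Z$, we shrink $Y$ in stages $i=0,\dots,j-1$.

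In stage $i$, we repeat the following step while $Y$ has more than $\theta$ classes of size less than $2^{i+1}$. By Remark 1, on each of these classes some element of $A^i$ has odd sum. By averaging, some $g\in A^i$ has odd sum on at least half of them. Let $Y_1=Y\cap Z_g$. Let $T\subseteq Y_1^*\setminus\{0\}$ consist of the functionals of those classes of $Y_1$ on which $g$ has odd sum. Replace $Y$ by the subspace $Y_2\subseteq Y_1$ annihilated by $T$. We say that the classes corresponding to $T$ are *removed*.

The sum of $g$ is even on every class of $Y_2$. So each class of $Y$ with odd sum is either discarded or merged with another such class. The number of classes therefore drops by more than $\theta/4$, and the process terminates. If $\kappa>0$ there are at most $4q/\theta$ steps. In all cases, the passages from $Y$ to $Y_1$ cost at most $4\theta$ dimensions in total.

The passage from $Y_1$ to $Y_2$ costs $\dim\operatorname{span}T$. We claim that
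$$\dim\operatorname{span}T\le\min\{1,C\beta_{d_i}\}\,|T| . \tag{2}$$
We may assume $C\beta_{d_i}\le1$. For $1\le a\le d_i$ and $y_1,\dots,y_a\in Y_1$,
$$\sum_{\varphi\in T}\varphi(y_1)\cdots\varphi(y_a)=\sigma(gy_1\cdots y_a)=0 .$$
If $|T|$ is even, then $T$ is $d_i$-null, and (2) follows. If $|T|$ is odd, then $T\cup\{0\}$ is $d_i$-null and has at most $q$ points. So $1+\dim\operatorname{span}T\le C\beta_{d_i}(|T|+1)$, and (2) follows again.

By (2), we may charge $\min\{1,C\beta_{d_i}\}$ to each class removed in stage $i$. If the class has at least $2^i$ points, this is at most $C\gamma$ per point. No class is smaller than that when $i=0$. For $i\ge1$, there are at most $\theta$ smaller classes when stage $i$ begins, so at most $\theta$ smaller classes are removed during it. We bound the charge of each of these by $1$.

At the end, $\dim Y$ is at most the number of its classes, and all but $\theta$ of them have at least $2^j$ points. The removed classes and the final classes are pairwise disjoint. Adding up gives $\dim Z\le C\gamma q+4\theta+(j-1)\theta+\theta$. □

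*Proof (of Theorem 3).* Suppose there is a counterexample with $q_0$ points. Let $C>1$ be the largest value of $\operatorname{rk}(S)/(\beta_d|S|)$ over all $d\ge2$ and all nonempty $d$-null sets $S$ with at most $q_0$ points. Only finitely many values occur, since $2^{d+1}\le q_0$. Choose $d$ and $S$ attaining $C$, and let $q=|S|$, which is even. Then $C$ satisfies the hypothesis of Lemma 4.

Let $W\subseteq\mathbb F_2^S$ be the space of restrictions of affine functions, and let $r=\dim W=\operatorname{rk}(S)$. The space $W$ contains $1$ and separates points, and $W^d$ is null. If $d=2$, then $r\le q/2$, contradicting $C>1$. So $d\ge3$.

Let $w_1,\dots,w_r$ be a basis of $W$, let $L=\mathbb F_2(t_1,\dots,t_r)$, and put
$$w=\sum_lt_lw_l,\qquad \Pi_a=\operatorname{span}_L\{1,w,\dots,w^a\}.$$
Since $w^{2^b}=\sum_lt_l^{2^b}w_l\in W_L$, we have $w^a\in W_L^i$ whenever $a$ has at most $i$ ones in binary. Hence, for $0\le i\le d$,
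$$W_L^i\,\Pi_a\ \text{ is null if }a\le2^{d-i+1}-2. \tag{3}$$

For $k\ge0$ define
$$U_k=W_L\Pi_{2^k-1},\qquad V_k=\operatorname{span}_L\{vw^{2a}:v\in W,\ 0\le a<2^k\},\qquad Z_k=\{z\in V_k:wz\in V_k\}.$$
Squaring all entries of a matrix over $L$ squares all its minors, so $\dim V_k=\dim U_k$. Also $U_{k+1}=V_k+wV_k$, and $w$ has no zero coordinate. Therefore
$$2\dim U_k=\dim U_{k+1}+\dim Z_k. \tag{4}$$

The derivation $\partial_l=\partial/\partial t_l$ kills each generator $vw^{2a}$, so it maps $V_k$ to itself. For $z\in Z_k$ this gives
$$w_lz=\partial_l(wz)+w\,\partial_lz\in V_k+wV_k .$$
Thus $Z_kW_L\subseteq W_L\Pi_{2^{k+1}-1}$. Iterating, we obtain
$$Z_k^aW_L^i\subseteq W_L^i\,\Pi_{a(2^{k+1}-1)}\qquad\text{for }a,i\ge1. \tag{5}$$

Now let $0\le k\le d-3$ and $e=d-k$. For $1\le i<e$ we have $2^{e-i}(2^{k+1}-1)\le2^{d-i+1}-2$. By (3), (5) and Lemma 2,
$$\overline Z_k^{\,2^{e-i}}\,W^i\ \text{ is null for }1\le i<e. \tag{6}$$
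We will apply Lemma 4 with $A=W$, $j=e$, $\kappa=0$, and $d_i=2^{e-i}$ for $1\le i<e$. Since $\beta_a\le1/a$ for $a=2,4,8,\dots$, we have $2^{-i}\beta_{d_i}\le2^{-e}$ for these $i$. It remains to choose $d_0$.

*Case $k\le d-4$.* Take $d_0=2^{e-1}\ge8$, which is allowed by (6) with $i=1$. Since $\beta_a\le1/(2a)$ for $a\ge8$, Lemma 4 gives
$$\dim Z_k\le C2^{k-d}q. \tag{7}$$

*Case $k=d-3$.* Write $Z=Z_{d-3}$ and $U=U_{d-2}$. The space $U^2=W_L^2\Pi_{2^{d-1}-2}$ is null by (3). By (5), each of $Z^2U$, $Z^3U$ and $Z^4$ lies in $W_L\Pi_{2^d-4}$, so each is null. By Lemma 2 the same statements hold for $\overline Z$ and $\overline U$.

It follows that $\overline U+\overline Z^2$ is self-orthogonal. So $\overline Z^2\cap\overline U$ has codimension at most $R:=q/2-\dim U$ in $\overline Z^2$. This intersection is orthogonal to $\overline Z^3$, so the pairing on $\overline Z^2\times\overline Z^3$ has rank at most $R$. By Lemma 3, there is a subspace $Z'\subseteq\overline Z$ of codimension at most $R$ with $(Z')^5$ null. Since $\beta_5=7/64\le1/8$, Lemma 4 with $d_0=5$ gives $\dim Z'\le Cq/8$. Hence
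$$\dim U_{d-2}+\dim Z_{d-3}\le q/2+Cq/8. \tag{8}$$

Finally, divide (4) by $2^{k+1}$ and sum over $0\le k\le d-3$. Using (7) and (8),
$$r=\frac{\dim U_{d-2}+\dim Z_{d-3}}{2^{d-2}}+\sum_{k=0}^{d-4}\frac{\dim Z_k}{2^{k+1}}\le\frac{4+C(d-2)}{2^{d+1}}\,q<C\beta_dq .$$
This contradicts the choice of $S$. □

## 6 The Number of Null Sets

In this section we prove Lemma 1 and Theorem 2. We regard a $d$-null set of size $q$ as the set of columns of an $n\times q$ matrix. By Theorem 3 this matrix has rank at most $r=\lfloor\beta_dq\rfloor$. So it is the product of an $n\times r$ matrix and an $r\times q$ matrix, which proves Lemma 1(a).

When $q$ is much larger than $n$, the rank gives no information. Instead we show that, once some initial rows are fixed, the following rows of a random such matrix are nearly uniform on cosets of one subspace. We then bound the dimension of this subspace by Lemma 4.

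We use two known results. For random vectors $X$ and $Y$ over $\mathbb F_2$, let $\mathrm d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)\ge0$, where $X'$ and $Y'$ are independent copies of $X$ and $Y$. The first result is the polynomial Freiman–Ruzsa theorem.

**Theorem 5 (Gowers, Green, Manners, and Tao [8, Theorem 1.8]).** *For every random vector $X$ in $\mathbb F_2^q$ there is a subspace $W$ such that $\mathrm d[X;U_W]\le6\,\mathrm d[X;X]$, where $U_W$ is uniform on $W$.*

The second compares slice rank with analytic rank. Linear bounds of this kind were first proved by Adiprasito, Kazhdan, and Ziegler, and by Cohen and Moshkovitz.

**Theorem 6 (Lampert [11, Theorem 1.2]).** *Let $\phi$ be a trilinear form on $\mathbb F_2$-spaces $X_1\times X_2\times X_3$, and let $\mathbb P_{x,y}[\phi(x,y,\cdot)\equiv0]=2^{-a}$. Then $\phi$ vanishes on a product of three subspaces whose codimensions sum to at most $5a+4\log(a+1)+29$.*

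For a subspace $W\subseteq\mathbb F_2^q$ and a vector $g\in\mathbb F_2^q$, define
$$b_m(g,W)=\mathbf E_{v_1,\dots,v_m\in W}(-1)^{\sigma(gv_1\cdots v_m)}\in[0,1].$$

**Lemma 5.** *For every $m\ge2$ and $\delta>0$ there is $\eta>0$ such that the following holds for large $q$. If $b_m(g,W)\ge2^{-\eta q}$, then $W$ has a subspace $W'$ of codimension at most $\delta q$ such that $g(W')^m$ is null.*

*Proof.* We use induction on $m$. For $m=2$, the bilinear form $\sigma(gv_1v_2)$ has rank $-\log b_2(g,W)$, and we take its radical.

Let $m\ge3$ and $\tau=\min\{1,\delta/24\}$, and let $\eta\le\tau$ be sufficiently small. We have $b_m(g,W)=\mathbf E_{y\in W}\,b_{m-1}(gy,W)$. So the set
$$D=\{y\in W:b_{m-1}(gy,W)\ge2^{-\eta q-1}\}$$
has density at least $2^{-\eta q-1}$ in $W$. Choose $y_1,y_2,\ldots\in D$ greedily, as long as each choice increases the dimension of $\sum_iy_iW$ by more than $\tau q$. This stops after $t\le1/\tau$ choices. Let $P=\sum_{i\le t}y_iW$.

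For each $y\in D$ we have $\mathbb P_{v\in W}[yv\in P]\ge2^{-\tau q}$. Hence $\mathbb P_{y,v\in W}[yv\in P]\ge2^{-2\tau q-1}$. Apply Theorem 6 to the form $(y,v,\varphi)\mapsto\varphi(yv)$ on $W\times W\times(\mathbb F_2^q/P)^*$. For large $q$, we obtain a subspace $W_1\subseteq W$ of codimension at most $11\tau q$ and a space $P_1\supseteq P$ such that $\dim(P_1/P)\le11\tau q$ and $W_1^2\subseteq P_1$.

Next apply the induction hypothesis to each $gy_i$, with $\tau^3$ in place of $\delta$, and intersect the resulting subspaces. This gives $W_2\subseteq W$ of codimension at most $\tau^2q$ such that every $gy_iW_2^{m-1}$ is null. The space $P_2=\sum_iy_iW_2$ has codimension at most $\tau q$ in $P$.

Let $Y=W_1\cap W_2$, which has codimension at most $12\tau q$ in $W$. Then $Y^2\subseteq P_1$, and $gP_2Y^{m-2}$ is null. So the pairing in Lemma 3 has rank at most $\dim(P_1/P_2)\le12\tau q$, and that lemma completes the proof. □

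Now suppose that Lemma 1(b) is false. Then along some sequence $n\to\infty$ there are $q=o(n^k)$ with $M(n,q)>2^{(\gamma+\delta)qn}$. By Lemma 1(a) we have $q>\delta n$, so $k\ge2$. Asymptotic notation refers to this sequence until we reach a contradiction. Put
$$t=\lceil(2q)^{1/k}\rceil,\qquad\ell=dt,$$
so that $t\to\infty$ and $\ell=o(n)$.

Choose uniformly an $n\times q$ matrix whose columns are distinct and form a $d$-null set. Let $v_1,\dots,v_n\in\mathbb F_2^q$ be its rows. Their joint entropy exceeds $(\gamma+\delta)qn$, and their joint distribution is invariant under $\mathrm{GL}_n(\mathbb F_2)$.

**Lemma 6.** *There are an index $i\le n-\ell$, a value of $(v_1,\dots,v_i)$, and a subspace $W\subseteq\mathbb F_2^q$ such that, conditional on this value, the following hold.*

*(a) The space $A=\operatorname{span}\{1,v_1,\dots,v_i\}$ separates the $q$ coordinates.*

*(b) We have $\dim W\ge(\gamma+\delta/4)q-o(q)$.*

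*(c) Each row $v$ among $v_{i+1},\dots,v_{i+\ell}$ satisfies $H(v\bmod W)=o(q)$. Its entropy given the other $\ell-1$ of these rows is at least $\dim W-o(q)$.*

*Proof.* Let $h_i=H(v_i\mid v_1,\dots,v_{i-1})$. The rows are exchangeable, so $q\ge h_1\ge h_2\ge\cdots$. The joint entropy is at most $iq+nh_i$, so $h_i\ge(\gamma+\delta/2)q$ for $i\le\delta n/2$. Since $\ell=o(n)$, we can choose $i$ with $\delta n/4\le i<i+\ell\le\delta n/2$ and $h_i-h_{i+\ell}=o(q)$.

Let $y$ and $y'$ be conditionally independent copies of $v_{i+1}$ given $v_1,\dots,v_i$. Write $H'$ for entropy conditional on $v_1,\dots,v_{i-1}$. As in the proof of the entropic Balog–Szemerédi–Gowers lemma [15, 8], submodularity gives
$$H'(y+y')+H'(y,y',v_i)\le H'(y,y')+H'(y+v_i,\,y'+v_i).$$
By linear invariance, each of the four vectors on the right has $H'$-entropy $h_i$. Also $H'(y,y',v_i)=h_i+2h_{i+1}$. Hence
$$H(y+y'\mid v_1,\dots,v_i)-h_{i+1}\le3(h_i-h_{i+1})=o(q). \tag{9}$$

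For each value of $(v_1,\dots,v_i)$, consider three quantities computed in the conditional distribution:
$$h=H(v_{i+1}),\qquad h-H(v_{i+\ell}\mid v_{i+1},\dots,v_{i+\ell-1}),\qquad\mathrm d[v_{i+1};v_{i+1}].$$
The first is at most $q$ and has mean $h_{i+1}$. So it is at least $(\gamma+\delta/4)q$ with probability at least $\delta/4$. The other two are nonnegative and have mean $o(q)$, by the choice of $i$ and by (9). So they are $o(q)$ with probability $1-o(1)$. The difference of two given columns is a uniform nonzero vector, so (a) fails with probability at most $q^22^{-i}=o(1)$. Fix a value for which all these good events occur.

Theorem 5 gives a subspace $W$ with $\mathrm d[v_{i+1};U_W]=o(q)$. Taking $U_W$ independent of $v_{i+1}$, we have
$$H(v_{i+1}+U_W)=\dim W+H(v_{i+1}\bmod W)\ge\max\{h,\dim W\}.$$
It follows that $|h-\dim W|$ and $H(v_{i+1}\bmod W)$ are both at most $2\,\mathrm d[v_{i+1};U_W]$. This proves (b). The remaining rows are still exchangeable, so (c) follows too. □

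From now on we condition on the value given by Lemma 6. The next lemma is where we use that $\ell$ rows have more than $q$ products of degree $k$.

**Lemma 7.** *For $k+1\le m\le d$ and $g\in A^{d-m}$ we have $b_m(g,W)\ge2^{-o(q)}$, uniformly in $g$.*

*Proof.* From the rows $v_{i+1},\dots,v_{i+\ell}$ select $m-2$ disjoint blocks of $t$ rows each, $t$ further rows $z_1,\dots,z_t$, and one more row $u$. Let $p=\lceil2q/t\rceil$, so that $p=o(q)$ and $p\le t^{k-1}\le t^{m-2}$. Fix $p$ distinct formal monomials $\mu_1,\dots,\mu_p$, each a product of one row from every block.

List the $tp\ge2q$ vectors $z_a\mu_b$ in lexicographic order of $(a,b)$. At most $q$ of them lie outside the span of their predecessors. So for some fixed $(a,b)$, the vector $z_a\mu_b$ lies in the span of its predecessors with probability at least $1/2$. On this event, choose a formal linear combination $P$ of $\mu_1,\dots,\mu_p$, with coefficient $1$ on $\mu_b$, such that
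$$z_aP\in Y:=\operatorname{span}\{z_{a'}\mu_{b'}:a'<a,\ 1\le b'\le p\}. \tag{10}$$
Off this event, set $P=0$. Then $H(P)\le p$. Since the columns form a $d$-null set, we also always have that
$$guY\text{ is null.} \tag{11}$$

Write $\mu_b=x_1\cdots x_{m-2}$, $x=(x_1,\dots,x_{m-2})$ and $z=z_a$. Let $\Theta$ consist of $P$, the cosets modulo $W$ of the $m$ rows $x_1,\dots,x_{m-2},z,u$, and the other $\ell-m$ rows among $v_{i+1},\dots,v_{i+\ell}$. By Lemma 6(c) and the chain rule,
$$H(x,z,u\mid\Theta)\ge m\dim W-o(q).$$
For each value of $\Theta$, this entropy is at most $m\dim W$. As $P\ne0$ with probability at least $1/2$, we can fix a value with $P\neq0$ for which the entropy is $m\dim W-o(q)$.

Now the vector $P=P(x)$ and the space $Y=Y(x)$ depend only on $x$. The tuple $(x,z,u)$ lies in a fixed product of $m$ cosets of $W$. By the entropy bound, (10) and (11) hold on at least a $2^{-o(q)}$ fraction of this product.

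Fix $x$. The vectors $z$ in their coset that satisfy (10) form either the empty set or a coset of
$$W_1=\{z'\in W:z'P(x)\in Y(x)\}.$$
Similarly, the vectors $u$ in their coset that satisfy (11) form either the empty set or a coset of
$$W_2=\{u'\in W:gu'Y(x)\text{ is null}\}.$$
The bilinear form $\sigma(gP(x)z'u')$ on $W\times W$ vanishes on $W_1\times W_2$. So its rank $r(x)$ is at most the sum of the two codimensions. Thus, for this $x$, at most a $2^{-r(x)}$ fraction of the pairs $(z,u)$ satisfy (10) and (11). Letting $x$ be uniform on its product of cosets, we get
$$2^{-o(q)}\le\mathbf E_x\,2^{-r(x)}=\mathbf E_x\,\mathbf E_{z',u'\in W}(-1)^{\sigma(gP(x)z'u')}. \tag{12}$$

Write each $x_l$ as a fixed coset representative plus a uniform vector $x'_l\in W$. The exponent in (12) is affine in each of $x'_1,\dots,x'_{m-2},z',u'$. Its part that is linear in all of them is $\sigma(gx'_1\cdots x'_{m-2}z'u')$.

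We finish with a standard argument (see [13]). The terms that involve a given variable form a linear function $\psi$ of that variable, and the average of $(-1)^\psi$ over it is $0$ or $1$. So deleting all other terms cannot decrease the expectation. Doing this for each variable in turn shows that the right side of (12) is at most $b_m(g,W)$. None of the error terms depends on $g$. □

*Proof (of Lemma 1(b)).* By Lemmas 5 and 7, for every $0\le a<d-k$ and $g\in A^a$ there is a subspace $W_g\subseteq W$ such that $gW_g^{d-a}$ is null. Its codimension is $o(q)$, uniformly in $g$.

Apply Lemma 4 with $Z=W$, $j=d-k$ and $d_a=d-a$. The number $q$ is even, being the size of a null set, and by Theorem 3 we may take $C=1$. Since
$$2^{-a}\beta_{d-a}=\frac{d-a+2}{2^{d+1}}\le\beta_d,$$
we obtain $\dim W\le\gamma q+o(q)$. This contradicts Lemma 6(b). □

*Proof (of Theorem 2).* The upper bound follows from Lemma 1(b) when $k<d$, and is trivial when $k=d$. For the lower bound we give two constructions.

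First, let $a=\lfloor q/2^{d+1}\rfloor$. There are $2^{(d+2-o(1))na}$ sequences of $a$ pairwise disjoint $(d+1)$-flats. The union of such a sequence is $d$-null, and each union arises from at most $q^q=2^{o(qn)}$ sequences. This gives $2^{(\beta_d-o(1))qn}$ sets.

Second, let $j=d-k$ and $t=2\lfloor q/2^{j+1}\rfloor$. Consider the sequences of $t$ points of $\mathbb F_2^{n-j}$ on which every polynomial of degree at most $k$ sums to zero. By the Cauchy–Schwarz inequality, applied to the two halves of the sequence, there are at least $2^{(n-j)t-(n+1)^k}=2^{(1-o(1))nt}$ of them.

Fix $\delta>0$, and discard the at most $t^t2^{(1-\delta)nt}$ sequences with fewer than $(1-\delta)t$ distinct entries. For each remaining sequence, the set $T$ of points of odd multiplicity is $k$-null, and at most $\delta t$ distinct entries lie outside $T$. So each $T$ arises from at most $2^{(\delta+o(1))nt}$ sequences, and we obtain $2^{(1-\delta-o(1))nt}$ different sets $T$. Each $T\times\mathbb F_2^j$ is $d$-null and has at most $q$ points. Since $\delta$ is arbitrary and $t=(2^{k-d}-o(1))q$, the proof is complete. □

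## 7 Future Work

Theorem 1 does not describe the transitions themselves. For $\beta=2^{-j}>\beta_d$ with $j\ge1$, monotonicity only places the query complexity between $\Omega(n^{d-1-j})$ and $O(n^{d-j})$. It is also open how quickly the query complexity grows when $s$ falls below $2^{(1-\beta_d)n}$ by a subexponential factor.

We have kept $d$ and $\varepsilon$ fixed, and the optimal dependence on them remains to be found. Algorithm 1 finds short dependencies by exhaustive search, and we do not know whether the same query complexity can be achieved in time polynomial in the sample size. Finally, the proof of Theorem 3 relies on the identity $v^2=v$. It would be interesting to find the corresponding extremal constant, and the corresponding staircase, over other finite fields.
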